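# THE LEVENBERG–MARQUARDT SCHEME FOR ZONED AQUIFERS WITH FINITELY MANY WELLS AND A KNOWN RANDOM RECHARGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanke's convergence theory for the Levenberg–Marquardt scheme rests on a cone condition for the Taylor remainder. He verified it for groundwater flow when the diffusivity is continuous and the head is known throughout the aquifer. Here the condition is proved for transient heads at finitely many wells. The diffusivity is an unknown smooth function in each zone and jumps, with arbitrary contrast, across unknown smooth closed interfaces.

The recharge is assumed to be stationary, known, and a typical sample of a Gaussian field of finite smoothness. The wells must satisfy transversality conditions, which a suitable finite network always meets near a given aquifer. Parameters are measured in a Sobolev norm of high order, and data in a norm defined by analytic continuation of their Laplace transform. After a continuation step, the scheme converges locally from noisy $L^2$ records at a logarithmic rate. No method has a better than logarithmic worst case rate.

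**Key words.** Nonlinear ill-posed problems, Levenberg–Marquardt method, tangential cone condition, point measurements, discontinuous coefficients.

**AMS subject classifications.** 65J20, 35R30, 35K20

**1. Introduction.** Newton-type methods for an ill-posed equation $F(\xi)=y$ between Hilbert spaces can only be trusted if the linearization error is small compared with the current misfit. Consider the Levenberg–Marquardt iteration $\xi_{n+1}=\xi_n+\eta_n$, where $\eta_n$ minimizes

$$\|y^\delta-F(\xi_n)-F'(\xi_n)\eta\|^2+\alpha_n\|\eta\|^2 . \tag{1.1}$$

Hanke [8] proved that it is a regularization method, for suitable $\alpha_n$, if the remainder $R(\tilde\xi;\xi)=F(\tilde\xi)-F(\xi)-F'(\xi)(\tilde\xi-\xi)$ satisfies

$$\|R(\tilde\xi;\xi)\|\le C\,\|\tilde\xi-\xi\|\,\|F(\tilde\xi)-F(\xi)\| . \tag{1.2}$$

This is a strong form of the tangential cone condition of [9]. His application was the identification of the diffusivity $a$ of an aquifer $\Omega$ with boundary $\Gamma$. The change $u$ of the head after the onset of a stationary recharge $f=f(x)$ solves

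$$u_t-\operatorname{div}(a\nabla u)=f\ \text{ in }\Omega,\qquad u|_\Gamma=0,\qquad u(0)=0 . \tag{1.3}$$

The proof of (1.2) in [8] needs $u$ on all of $\Omega\subset\mathbb R^N$, and it needs $a\in W^{1,p}$ with $p>N$. The test problem of that paper, taken from Carrera and Neuman [3], shows what one would rather treat: an aquifer made of zones, observed at a few wells.

Discontinuous coefficients are covered by Jiang and Nakamura [13], but for distributed data in $H^1$. Already for boundary data the cone condition is difficult to verify, cf. Kaltenbacher [14]. Records at a point determine coefficients in one space dimension, cf. Feizmohammadi [5] and the references there, whereas the multidimensional results of [6] use observations on a subdomain. Closest in spirit is the work of Alberti, Sanna and Santacesaria [1], who obtain uniqueness and stability from one random experiment for finite-dimensional classes of unknowns.

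The main result below, Theorem 4.2, is that (1.2) holds for the records $u(x_i,t)$ at finitely many wells, in every dimension $N\ge2$. The unknown consists of smooth closed interfaces and of one function of $N$ variables for each zone. The result holds for almost every sample $f$ of a Gaussian field of finite smoothness, if the wells are placed as in Section 2.2 and the norms are those of Section 2.1. Convergence for noisy records follows in Theorem 5.2.

That finitely many functions of one variable suffice has the following reason. The Laplace transform of $u$ is also that of a wave, up to a change of variable and an elementary factor. Patches of recharge at different travel times reach the wells one after another, so their effects cannot cancel. Each change of the aquifer is therefore detected by many independent features of $f$. The probability that $f$ hides it is so small that all smooth changes can be excluded at once.

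Several ideas are borrowed. Helin, Lassas and Oksanen [10] encode travel times in one rough source, and Ikehata [12] extracts them from large real Laplace parameters. The comparison of probabilities with covering numbers is that of prevalent embedding theorems [18]. Interpolation between a linear stability estimate and a quadratic remainder is used by Stefanov and Uhlmann [20].

**2. An inverse problem for zoned aquifers.** Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with smooth boundary. Let $\Sigma_0\subset\Omega$ be a smooth compact hypersurface without boundary, possibly disconnected or empty, with unit normal $\nu_0$. The wells are points $x_1,\dots,x_m\in\Omega\setminus\Sigma_0$.

**2.1. Parameters and data.** Fix a tubular neighborhood $\{p+t\nu_0(p):p\in\Sigma_0,\ |t|<t_0\}$ whose closure avoids $\Gamma$ and the wells, and $\zeta\in C_0^\infty(-t_0,t_0)$ with $\zeta(0)=1$. For a function $\psi$ on $\Sigma_0$ put

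$$\Phi_\psi(p+t\nu_0(p))=p+\big(t+\zeta(t)\psi(p)\big)\nu_0(p),$$

and let $\Phi_\psi$ be the identity elsewhere. A parameter is a pair $\xi=(\psi,b)$, where $b$ is a function on $\Omega\setminus\Sigma_0$. It describes the interface and the diffusivity

$$\Sigma=\Phi_\psi(\Sigma_0),\qquad a=b\circ\Phi_\psi^{-1}.$$

The zones are the components of $\Omega\setminus\Sigma$. Limits on the two sides of $\Sigma$ carry the subscripts $\pm$, and the normal $\nu$ points to the side $+$.

Write $|\xi|_j$ for the $C^j$ norm of $(\psi,b)$, taken for $b$ on the closure of each component of $\Omega\setminus\Sigma_0$. The Hilbert space of parameters is

$$\mathcal X=H^s(\Sigma_0)\times H^s(\Omega\setminus\Sigma_0).$$

Throughout, $\mathcal U$ is a set of parameters which satisfy, for some $c_0>0$,

$$|\xi|_2\le1/c_0,\qquad b\ge c_0,\qquad\|\psi\|_\infty\|\zeta'\|_\infty\le1-c_0, \tag{2.1}$$

and $|a_+-a_-|\ge c_0$ on $\Sigma$. The set defined by (2.1) is convex.

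Let $A=-\operatorname{div}(a\nabla\,\cdot)$ with Dirichlet conditions. The forward operator is

$$F_f(\xi)(z)=\Big(\big((A+z^2)^{-1}f\big)(x_i)\Big)_{i=1}^m,\qquad\operatorname{Re}z>0 .$$

For real $z$ its components equal $z^2\int_0^\infty e^{-z^2t}u(x_i,t)\,dt$. By analyticity in $t$ and $z$, knowing $F_f(\xi)$ is equivalent to knowing the records on any interval $0<t<T$.

LEMMA 2.1. *There is $\kappa_0=\kappa_0(N)\ge1$ such that, for $\operatorname{Re}z\ge1/2$, the map $\xi\mapsto F_f(\xi)(z)$ and its first two derivatives with respect to $|\cdot|_1$ are bounded by $C|z|^{\kappa_0}\|f\|_{C^2}$ on the set (2.1).*

*Proof.* The function $U=((A+z^2)^{-1}f)\circ\Phi_\psi\in H_0^1(\Omega)$ solves

$$-\operatorname{div}(B\nabla U)+z^2JU=g,$$

where $J=\det D\Phi_\psi$, $B=bJ\,D\Phi_\psi^{-1}D\Phi_\psi^{-T}$ and $g=J\,f\circ\Phi_\psi$. For $\lambda\ge0$ one has $|\lambda+z^2|\ge(\operatorname{Re}z)^2$. Hence the solution operator $H^{-1}\to H_0^1$ has norm at most $C|z|^2$. This bound survives complex perturbations of $B$ and $J$ of size $c|z|^{-4}$ in $L^\infty$.

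Near the wells $B=bI$ and $J=1$. Admit only perturbations which preserve this form, and measure them there in $C^1$. Then $-b\Delta U=\nabla b\cdot\nabla U-z^2U+g$ near the wells. Finitely many interior $W^{2,p}$ estimates give $|U|\le C|z|^{C(N)}\|g\|_\infty$ on a smaller neighborhood.

Thus $U(x_i)$ is linear in $g$, holomorphic in $(B,J)$, and polynomially bounded on a ball of radius $c|z|^{-4}$. Cauchy's estimates bound its derivatives. It remains to note that $\xi\mapsto(B,J,g)$ has two bounded derivatives. □

Fix $\kappa\ge\kappa_0+1$, and let $\mathcal Y$ be the real Hilbert space of $\mathbb C^m$-valued functions with norm

$$\|K\|^2=\int_{\operatorname{Re}z=1}|z|^{-2\kappa}|K(z)|^2\,|dz| .$$

By the lemma $F=F_f$ maps into $\mathcal Y$, both $F$ and $F'$ are Lipschitz continuous with respect to $|\cdot|_1$, and

$$\|R(\tilde\xi;\xi)\|\le C\,|\tilde\xi-\xi|_1^2 . \tag{2.2}$$

**2.2. The position of the wells.** The length of a path in $\overline\Omega$ is $\int a^{-1/2}|dx|$, with $a=\max a_\pm$ on $\Sigma$. Denote the corresponding distance by $d$. The side of $\Sigma$ on which $a$ is larger is called the fast side.

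Given $c_1>0$, a path $\gamma:[0,\ell]\to\overline\Omega$, parametrized by length, is *transversal* if there is a set $Z\subset[0,\ell]$ of at most $1/c_1$ points, containing $0$, such that

$$\operatorname{dist}(\gamma(t),\Gamma\cup\Sigma)\ge c_1\operatorname{dist}(t,Z),\qquad\operatorname{dist}(\gamma(t),\Gamma)\ge c_1(\ell-t).$$

The wells *monitor* $\mathcal U$ if the following holds for all $\xi\in\mathcal U$ with one constant $c_1$.

(M1) Every point of $\Omega$ is reached from a $d$-nearest well by a transversal shortest path.

(M2) For every $p\in\Sigma$ there are a well $x$ and a unit speed curve $p(\theta)\in\Sigma$, $0\le\theta\le c_1$, with $p(0)=p$, along which $d(x,p(\theta))$ increases at a rate at least $c_1$. Each $p(\theta)$ is reached from $x$ by a transversal shortest path.

These conditions restrict the wells rather than the aquifer.

PROPOSITION 2.2. *(a) Let $a>0$ be $C^2$ up to the boundary of each zone, with a nowhere vanishing jump across a closed $C^2$ interface $\Sigma\subset\Omega$. Then there are a reference interface and finitely many wells which monitor a $|\cdot|_2$-neighborhood of the parameter of $a$. Without interfaces, the whole set (2.1) is monitored by finitely many wells.*

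*(b) If there is no interface and $\Gamma$ is strictly convex for the metric $a^{-1}|dx|^2$, then any single well monitors a neighborhood of $a$.*

*Proof.* (a) For small $\varepsilon$ take as wells a finite $\varepsilon^2$-dense subset of $\{y\in\Omega:\operatorname{dist}(y,\Gamma\cup\Sigma)\ge\varepsilon\}$. Let $\Sigma_0$ be a close smooth approximation of $\Sigma$, and $t_0=\varepsilon/2$. The argument applies to all diffusivities with comparable bounds and jumps whose interface is within $\varepsilon^2$ of $\Sigma$.

Consider a shortest path of length $O(\varepsilon)$ starting at a well. Until it meets $\Gamma\cup\Sigma$ it is a geodesic, whose direction changes by $O(\varepsilon)$. So either it keeps distance $\varepsilon/2$ from $\Gamma\cup\Sigma$, or this distance decreases at a rate at least $c$.

Suppose that it arrives at $p\in\Sigma$ from the fast side. It cannot contain a later point $p'$ in the closure of that side. Otherwise, take a point of the incoming arc at a distance from $p$ comparable to $|p-p'|$. The segment from there to $p'$ runs on the fast side and saves a fixed fraction of the length. The path therefore ends or continues as a geodesic on the slow side, bent towards the normal by Snell's law. The same shortcut shows that it ends if it meets $\Gamma$. It is thus transversal unless it reaches $\Sigma$ from the slow side.

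Paths from nearest wells have length $O(\varepsilon)$. The distance of $p\in\Sigma$ from its nearest well is at most $(1+O(\varepsilon))\varepsilon(\max a_\pm)^{-1/2}$. A path from a well to $p$ within the slow zone has length at least $(1-O(\varepsilon))\varepsilon(\min a_\pm)^{-1/2}$, which is larger. This proves (M1).

For (M2) let $e$ be a unit tangent at $p$ and let $\nu$ point to the fast side. Take a well within $\varepsilon^2$ of $p+2\varepsilon\nu-\varepsilon e$, and a curve in $\Sigma$ of length $\varepsilon$ and bounded curvature with initial direction $e$. Shortest paths to this curve end at their first contact with $\Sigma$ and are almost straight. The first variation of length gives the required rate of increase.

(b) Shortest paths from the well are geodesics which meet $\Gamma$ at most at their end, and not tangentially. By compactness there is $c>0$ such that $\operatorname{dist}(\cdot,\Gamma)$ decreases along them at a rate at least $c$ wherever it is below $c$, also for nearby diffusivities. This gives (M1), and (M2) is void. □

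**3. First arrivals.** From now on the wells monitor $\mathcal U$. Fix an integer $k\ge2$. In this section all parameters belong to $\mathcal U$ and satisfy $|\xi|_l\le M$, where $l\ge l_0(N,k)$ is large enough for the elliptic estimates below. The real number $\mu$ is sufficiently large.

Constant factors and the threshold for $\mu$ may depend on $l$ and $M$. It is essential that the *exponents* $\omega_1,\omega_2,\omega$ do not. They depend only on $N,k,\kappa,c_0,c_1$ and the fixed geometry.

LEMMA 3.1. *Let $v\in C^2(\overline\Omega)$, and let $K$ be the component at the well $x$ of $F_v(\xi)$, of $F_v(\xi)-F_v(\tilde\xi)$, or of $F_v'(\xi)\eta$. If $\operatorname{supp}v$ has distance at least $L>0$ from $x$ in the metrics involved, then*

$$|K(\mu)|\le C\mu^\kappa e^{-\mu L}\|K\| . \tag{3.1}$$

*Proof.* One has

$$(A+z^2)^{-1}v=\int_0^\infty e^{-zt}A^{-1/2}\sin(tA^{1/2})\,v\,dt .$$

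Since $a|\nabla d(x,\cdot)|^2\le1$ almost everywhere, the wave in this integral has speed at most one with respect to $d$, cf. [19]. For $L'<L$ it vanishes near $x$ when $t<L'$. In the first two cases interior estimates now show that $H(z)=z^{-\kappa}e^{L'z}K(z)$ grows at most polynomially in $\operatorname{Re}z\ge1$.

On the boundary line $H=O(1/|z|)$ by Lemma 2.1. By the Phragmén–Lindelöf principle this holds in the half plane. Cauchy's formula and the Cauchy–Schwarz inequality give $|H(\mu)|\le e^{L'}\|K\|$ for $\mu\ge2$. Let $L'\to L$.

The third case follows from the second by taking difference quotients, because $d$ depends continuously on $\xi$ in the norm $|\cdot|_1$. □

Let $G>0$ be the Green function of $A+\mu^2$ with pole at a well $x$, and let $w=\log G$. Two local facts will be used at distance at least $c/\mu$ from $\Gamma$ and $x$. First, Harnack's inequality [7, Theorem 8.20] holds on balls of radius comparable to $1/\mu$, also across $\Sigma$, with a constant independent of $\mu$, $l$ and $M$. Secondly, together with the rescaled regularity estimates for transmission problems [16, Chapter III], it gives

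$$|\nabla^jG|\le C\mu^jG,\qquad j\le2k+6, \tag{3.2}$$

in each zone up to the interface.

LEMMA 3.2. *Let $y$ have distance at least $\mu^{-1/2}$ from $\Gamma$ and $x$. Then*

$$w(y)\le-\mu d(x,y)+\omega_1\log\mu .$$

*If $y$ is reached from $x$ by a transversal shortest path, then also*

$$w(y)\ge-\mu d(x,y)-\omega_1\log\mu .$$

*Proof.* For the upper bound apply (3.1) and Lemma 2.1 to a nonnegative bump of radius $1/\mu$ at $y$, and use Harnack's inequality.

The lower bound rests on a gradient estimate of Cheng–Yau type [4]. If a ball of radius $\varrho\le1$ avoids $\Gamma$, $\Sigma$ and $x$, then at its center

$$a^{1/2}|\nabla w|\le\mu+C/\varrho, \tag{3.3}$$

with $C$ independent of $l$ and $M$. To see this, put $P=a|\nabla w|^2-\mu^2$, so that $\operatorname{div}(a\nabla w)=-P$. Differentiation, in which the third derivatives of $w$ cancel, yields

$$\tfrac12\operatorname{div}(a\nabla P)+a\nabla w\cdot\nabla P\ \ge\ \tfrac12a^2|\nabla^2w|^2-C|\nabla w|^2\ \ge\ cP^2-C(P+\mu^2).$$

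Only two derivatives of $a$ enter these constants. Let $\chi$ be a cutoff for the ball. At a positive maximum of $Q=\chi^2P$ one has $\nabla P=-2P\nabla\chi/\chi$ and $\chi^2\operatorname{div}(a\nabla P)\le CP/\varrho^2$. Multiplication by $\chi^4$ gives

$$cQ^2\le CQ/\varrho^2+CQ(Q^{1/2}+\mu)/\varrho+C(Q+\mu^2).$$

Hence $Q\le C(\varrho^{-2}+\mu/\varrho)$, which proves (3.3).

Now let $\gamma$ be the transversal path. Comparison with the Green function of a ball of radius $C/\mu$ gives $G(\gamma(1/\mu))\ge c$. Where $\operatorname{dist}(t,Z)\ge1/\mu$, apply (3.3) with $\varrho=c\operatorname{dist}(t,Z)$. This is allowed because $|\gamma(t)-x|\ge ct$. On these parts $w$ decreases by at most $\mu d(x,y)+C\log\mu$.

The remaining parts with $t\ge1/\mu$ consist of boundedly many arcs of length $O(1/\mu)$, at distance at least $c/\mu$ from $\Gamma$ and $x$. By Harnack's inequality they contribute a bounded amount. □

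Put $\beta=\mu^{-1/5}$ and $D=\lfloor\mu^{1/4}\rfloor$. Let $\mathcal S_\mu$ consist of the linear operators $S:C^2(\overline\Omega)\to\mathcal Y$ of the two forms

$$\begin{aligned}
&\text{(I)}&&Sv=F_v'(\xi)\eta,&&|\eta|_l\le1,\quad|\eta|_0\ge\beta,\\
&\text{(II)}&&Sv=F_v(\xi)-F_v(\tilde\xi),&&|\xi-\tilde\xi|_0\ge\beta .
\end{aligned}$$

The next result says that each of them responds to many independent sources.

PROPOSITION 3.3. *There is $\omega\ge1$ with the following property. For every $S\in\mathcal S_\mu$ there are $v_1,\dots,v_D\in C_0^k(\Omega)$ with disjoint supports and $\|v_j\|_{C^k}\le1$ such that*

$$\Big\|S\sum_j\epsilon_jv_j\Big\|\ge\mu^{-\omega}\qquad\text{for all }\epsilon\in\{-1,0,1\}^D\setminus\{0\}. \tag{3.4}$$

*Proof. Step 1: two identities.* Let $\varphi$ be piecewise smooth and supported away from $\Gamma$ and the wells. If $\varphi$ lies in the domain of the operator $\tilde A$ of $\tilde\xi$ and $v=(\tilde A+\mu^2)\varphi\in C^2$, then at the well $x$

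$$\big(F_v(\xi)-F_v(\tilde\xi)\big)(\mu)=-\int(a-\tilde a)\nabla G\cdot\nabla\varphi . \tag{3.5}$$

For a direction $\eta=(\dot\psi,\dot b)$ let $V$ be the velocity field of $\Phi_{\psi+t\dot\psi}\circ\Phi_\psi^{-1}$ at $t=0$, and put

$$h=\dot b\circ\Phi_\psi^{-1}-V\cdot\nabla a\ \text{ in the zones},\qquad W=(a_--a_+)V\cdot\nu\ \text{ on }\Sigma .$$

Apply (3.5) to the pair $(\xi+t\eta,\xi)$, divide by $t$, and let $t\to0$. By (3.2) the gradients of the Green functions converge uniformly on either side of the moving interface. For $v=(A+\mu^2)\varphi$ one obtains the usual shape derivative, cf. [11],

$$\big(F_v'(\xi)\eta\big)(\mu)=-\int h\,\nabla G\cdot\nabla\varphi-\int_\Sigma W\,\nabla G_-\cdot\nabla\varphi_+ . \tag{3.6}$$

The last term comes from the layer swept out by the interface. Its form is independent of the sign of $V\cdot\nu$, since $\nabla G_-\cdot\nabla\varphi_+=\nabla G_+\cdot\nabla\varphi_-$ by the transmission conditions.

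*Step 2: locating the perturbation.* For form (II) put $h=a-\tilde a$. At least one of two cases occurs.

(A) $|h|\ge c\beta$ on a ball of radius $c\beta$ which avoids $\Gamma$, the wells and the interfaces involved.

(B) $S$ has form (I), and $|W|\ge c\beta$ on a patch of $\Sigma$ of radius $c\beta$.

For form (I) this follows from $|\eta|_0\le C(\|h\|_\infty+\|W\|_\infty)$ and the Lipschitz bounds for $h$ and $W$. For form (II), suppose first that $\|\psi-\tilde\psi\|_\infty$ is at most a sufficiently small multiple of $\beta$. Then $\|b-\tilde b\|_\infty\ge\beta/2$, which gives (A). Otherwise some point of $\Sigma$ has distance at least $c\beta$ from $\tilde\Sigma$. Near this point $a$ jumps by at least $c_0$ while $\tilde a$ is Lipschitz, so (A) holds on one side.

In case (A) let $L(y)$ be the least distance from $y$ to a well, over the metrics involved. Following a minimizing path backwards from the center shows that the values of $L$ on the concentric ball of half the radius cover an interval of length $c\beta$. Choose points $y_1,\dots,y_D$ there whose values $L_j=L(y_j)$ are $\mu^{-1/2}$ apart. By (M1) each $y_j$ has a well $x^{(j)}$ and a metric for which $L_j$ is attained by a transversal shortest path.

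In case (B) apply (M2) at the center of the patch. Put $y_j=p(j\mu^{-1/2})$, $x^{(j)}=x$ and $L_j=d(x,y_j)$.

In both cases

$$L_{j+1}-L_j\ge c\mu^{-1/2}, \tag{3.7}$$

and every $y_i$ has distance at least $L_i$ from every $x^{(j)}$ in the metrics involved.

*Step 3: one source at each point.* Fix $j$, and let $G$ have its pole at $x^{(j)}$. For form (II) name the parameters so that the metric of $\xi$ attains $L_j$; this only affects the sign of $S$. Put

$$r=\frac{16\,\omega_1}{c_1}\,\frac{\log\mu}{\mu}.$$

In case (A) let $\chi$ be a cutoff which is supported in $B(y_j,r)$ and equals one on $B(y_j,r/2)$. Take $\varphi=\chi^2/G$, and let $v$ be as in (3.5) or (3.6). The component of $(Sv)(\mu)$ at $x^{(j)}$ is

$$\int\varphi\operatorname{div}(h\nabla G)=\int\chi^2\Big(\mu^2\frac ha+a\nabla\frac ha\cdot\nabla w\Big).$$

Since $|\nabla w|\le C\mu$, its modulus is at least $c\beta\mu^2r^N$.

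In case (B) let $\chi$ be such a cutoff on $\Sigma$, extended constantly along the normals. In normal coordinates $(p,t)$ add to $\chi^2/G$, on either side, a polynomial $\sum_{i=2}^{k+2}g_i^\pm(p)t^i$. Choose its coefficients recursively so that the image of the sum under $A+\mu^2$ vanishes on $\Sigma$ with its first $k$ normal derivatives. This is possible because the coefficient of $\partial_t^2$ is $-a\ne0$. Let $\varphi$ be the sum times a cutoff in $\mu t$ which equals one near $t=0$.

Then $\varphi$ satisfies the transmission conditions, and $v=(A+\mu^2)\varphi$ belongs to $C_0^k(\Omega)$. By (3.2), $|\nabla\varphi|\le C\mu/G$, so the first integral in (3.6) is $O(\mu r^{N-1})$. The derivatives $\partial_\nu w_\pm$ have the same sign, whence

$$\begin{aligned}
-\nabla G_-\cdot\nabla\varphi_+&=\chi^2\big(|\nabla_\Sigma w|^2+\partial_\nu w_-\,\partial_\nu w_+\big)-2\chi\nabla_\Sigma\chi\cdot\nabla_\Sigma w\\
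&\ge\tfrac12\chi^2|\nabla_\Sigma w|^2-2|\nabla_\Sigma\chi|^2 .
\end{aligned}$$

Let $y'$ be the point which follows $y_j$ on the curve of (M2) after arc length $r/4$. Lemma 3.2 and the choice of $r$ give

$$w(y_j)-w(y')\ge c_1\mu r/4-2\omega_1\log\mu=c_1\mu r/8 .$$

As $|\nabla w|\le C\mu$, half of this difference persists between patches of radius $cr$ about the two points. Poincaré's inequality therefore gives $\int_\Sigma\chi^2|\nabla_\Sigma w|^2\ge c\mu^2r^{N-1}$. This dominates $\int_\Sigma|\nabla_\Sigma\chi|^2=O(r^{N-3})$ because $\mu r\to\infty$. On the support of $\chi$ the weight $W$ has one sign and varies by at most a factor two. Hence the modulus of (3.6) is at least $c\beta\mu^2r^{N-1}$.

In both cases $|\nabla^iv|\le C\mu^{i+2}/G$ for $i\le k$. Lemma 3.2 at $y_j$ and a Harnack chain of length $O(\mu r)$ give $1/G\le\mu^Ce^{\mu L_j}$ on the support, with an exponent independent of $l$ and $M$. After normalization one has $v_j$, supported in $B(y_j,2r)$, with

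$$\|v_j\|_{C^k}\le1,\qquad|(Sv_j)(\mu)|\ge\mu^{-\omega_2}e^{-\mu L_j}\quad\text{at the well }x^{(j)} . \tag{3.8}$$

The supports are disjoint by (3.7).

*Step 4: no cancellation.* Let $j$ be the first index with $\epsilon_j\ne0$, and let $K$ be the component of $S\sum_i\epsilon_iv_i$ at $x^{(j)}$. The support of $v_i$ has distance at least $L_i-Cr$ from this well, and $e^{C\mu r}$ is a fixed power of $\mu$. By (3.1), (3.7) and Lemma 2.1, the terms with $i>j$ contribute at most $D\mu^Ce^{-\mu L_j-c\sqrt\mu}$ to $K(\mu)$. Together with (3.8) and a second use of (3.1) this gives

$$\tfrac12\mu^{-\omega_2}e^{-\mu L_j}\le|K(\mu)|\le C\mu^\kappa e^{C\mu r}e^{-\mu L_j}\|K\| .$$

The factor $e^{-\mu L_j}$ cancels, and (3.4) follows. □

**4. The Taylor remainder for a random recharge.** The recharge is subject to the following assumption.

(R) $f$ is a Gaussian random element of $C^2(\overline\Omega)$ with arbitrary mean. For some $k\ge2$ its Cameron–Martin space $\mathcal H$ contains $C_0^k(\Omega)$, with $\|v\|_{\mathcal H}\le C\|v\|_{C^k}$.

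An example is any fixed $C^2$ pattern plus an arbitrarily small nonzero multiple of the Matérn field with covariance $(1-\Delta)^{-k}$, $k>2+N/2$. The sample $f$ is drawn once and is known.

PROPOSITION 4.1. *Assume (R), and let the wells monitor $\mathcal U$. There are deterministic $l$ and $q\ge1$ such that, almost surely, for every $M$ there is $c>0$ with*

$$\|F'(\xi)\eta\|\ge c\,|\eta|_0^q\,|\eta|_l^{1-q},\qquad\|F(\xi)-F(\tilde\xi)\|\ge c\,|\xi-\tilde\xi|_0^q \tag{4.1}$$

*for all $\eta\ne0$ of class $C^l$ and all $\xi,\tilde\xi\in\mathcal U$ with $|\xi|_l,|\tilde\xi|_l\le M$.*

*Proof.* For $S\in\mathcal S_\mu$ let $E=\{g:\|Sg\|<\mu^{-\omega}/2\}$. By (3.4) the $2^D$ translates $E+\sum_j\epsilon_jv_j$, $\epsilon\in\{0,1\}^D$, are disjoint.

By the Cameron–Martin theorem [2], a shift of the law $\mathbb P$ of $f$ by $v\in\mathcal H$ has a density with second moment $\exp\|v\|_{\mathcal H}^2$. The Cauchy–Schwarz inequality gives

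$$\mathbb P(E)^2\le e^{\|v\|_{\mathcal H}^2}\,\mathbb P(E+v).$$

The present shifts are bounded in $\mathcal H$. Summing over them yields $\mathbb P(E)\le C\,2^{-D/2}$.

Choose $l\ge l_0$ with $N(\omega+1)/(l-1)\le1/5$. This is possible because $\omega$ does not depend on $l$. A bounded subset of $C^l$ in at most $N$ variables has an $\varepsilon$-net in $C^1$ with at most $\exp(C\varepsilon^{-N/(l-1)})$ elements [15]. The pairs $(\xi,\eta)$ and $(\xi,\tilde\xi)$ which define $\mathcal S_\mu$ therefore have a $\mu^{-\omega-1}$-net consisting of at most $\exp(C\mu^{1/5})$ such pairs.

The numbers $\exp(C\mu^{1/5})\,2^{-D/2}$ are summable over integers $\mu$. By the Borel–Cantelli lemma, almost surely $\|Sf\|\ge\mu^{-\omega}/2$ on the whole net for all large integers $\mu$. The Lipschitz bounds of Lemma 2.1 then give

$$\|Sf\|\ge\mu^{-\omega}/4\qquad\text{for all }S\in\mathcal S_\mu\text{ and all integers }\mu\ge\mu_0(f,M).$$

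It suffices to consider integers $M$, so one null set serves for all $M$.

For $|\eta|_l=1$ take the least integer $\mu\ge\max(\mu_0,|\eta|_0^{-5})$, and argue likewise for $\xi-\tilde\xi$. This proves (4.1) with $q=5\omega$. □

The exponent $q$ is far too large to absorb the remainder (2.2) directly. However, the first estimate in (4.1) is homogeneous in $\eta$, and so it improves under interpolation.

THEOREM 4.2. *Assume (R), let the wells monitor $\mathcal U$, and let $0<\vartheta<1$. There is a deterministic $s_0$ such that, almost surely, for every $s\ge s_0$ and every $M$ there is $C$ with*

$$\|F(\tilde\xi)-F(\xi)-F'(\xi)(\tilde\xi-\xi)\|_{\mathcal Y}\le C\,\|\tilde\xi-\xi\|_{\mathcal X}\,\|F(\tilde\xi)-F(\xi)\|_{\mathcal Y} \tag{4.2}$$

*and*

$$|\tilde\xi-\xi|_0\le C\,\|F(\tilde\xi)-F(\xi)\|_{\mathcal Y}^{\vartheta} \tag{4.3}$$

*for all $\xi,\tilde\xi\in\mathcal U$ of $\mathcal X$-norm at most $M$.*

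*Proof.* Put $\alpha=(l+N)/s$, and take $s$ so large that

$$\alpha(q+2)\le\tfrac12,\qquad\vartheta(1+\alpha q)\le1 .$$

Let $\eta=\tilde\xi-\xi\ne0$ and $t=|\eta|_0/\|\eta\|_{\mathcal X}$, so that $t\le C$. Sobolev embedding and interpolation between $L^2$ and $H^s$ give $|\eta|_l\le Ct^{1-\alpha}\|\eta\|_{\mathcal X}$. From (4.1) and (2.2),

$$\|F'(\xi)\eta\|\ge c\,t^{1+\alpha q}\|\eta\|_{\mathcal X},\qquad\|R(\tilde\xi;\xi)\|\le Ct^{2-2\alpha}\|\eta\|_{\mathcal X}^2 . \tag{4.4}$$

Consequently

$$\|R(\tilde\xi;\xi)\|\le C\,|\eta|_0^{1/2}\|\eta\|_{\mathcal X}^{1/2}\,\|F'(\xi)\eta\| . \tag{4.5}$$

Since $\|\eta\|_{\mathcal X}\le2M$, there is $\varepsilon>0$ such that the factor in front of $\|F'(\xi)\eta\|$ is at most $1/2$ when $|\eta|_0\le\varepsilon$. In that case $\|F'(\xi)\eta\|\le2\|F(\tilde\xi)-F(\xi)\|$. Now (4.5) gives (4.2), and the first inequality in (4.4) gives (4.3).

If $|\eta|_0>\varepsilon$, then $\|F(\tilde\xi)-F(\xi)\|\ge c\varepsilon^q$ by (4.1). Both assertions then follow from (2.2) and the bound on $\|\eta\|_{\mathcal X}$. □

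*Remark.* An exceptional set of recharges is unavoidable. For a ball with one well at its center and constant $f$, all rotations of $a$ produce the same record.

**5. Convergence of the Levenberg–Marquardt iterates.** Let $u^\delta\in L^2(0,T)^m$ differ by at most $\delta$ from the records of the true parameter $\xi^\dagger$. These data have to be transferred to $\mathcal Y$. For small $\delta$ put

$$\mu_\delta=\big(|\log\delta|/T\big)^{1/2},\qquad U^\delta(\mu)=\mu^2\int_0^Te^{-\mu^2t}u^\delta(t)\,dt .$$

Let $y^\delta$ be any holomorphic function on $\operatorname{Re}z>1/2$ with

$$|y^\delta(z)|\le C_0|z|^{\kappa_0},\qquad|y^\delta(\mu)-U^\delta(\mu)|\le C_0\,\delta\mu\quad(\mu\ge\mu_\delta). \tag{5.1}$$

By Lemma 2.1 and the bound $|u(\cdot,t)|\le t\|f\|_\infty$, the exact data $F(\xi^\dagger)$ satisfy (5.1) with a constant $C_0$ that is uniform over $\mathcal U$. Fix such a $C_0$. Then (5.1) is a solvable convex feasibility problem which does not involve the unknown aquifer.

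LEMMA 5.1. *With $\sigma=(\kappa-\kappa_0)/2-1/4$ and $C_1=C_1(C_0,T,\kappa,\kappa_0)$,*

$$\|y^\delta-F(\xi^\dagger)\|_{\mathcal Y}\le\tilde\delta:=C_1|\log\delta|^{-\sigma}.$$

*Proof.* The function $H=z^{-\kappa_0}(y^\delta-F(\xi^\dagger))/(2C_0)$ is bounded by one in $\operatorname{Re}z>1/2$ and by $\delta$ on the ray $[\mu_\delta,\infty)$. With $z'=(z-\frac12)/(\mu_\delta-\frac12)$, the harmonic measure of this ray is

$$\frac2\pi\operatorname{Re}\arcsin z'\ \ge\ \frac2\pi\,\frac{\operatorname{Re}z'}{1+|z'|}.$$

For $\operatorname{Re}z=1$ and $|z|\le\mu_\delta$ this is at least $c/\mu_\delta$. The two-constants theorem gives $|H|\le e^{-cT\mu_\delta}$ there. The rest of the line contributes at most $C\mu_\delta^{1-2(\kappa-\kappa_0)}$ to the squared norm. □

Fix $0<\rho<1$ and $\tau>1/\rho$. Following [8], determine $\alpha_n$ in (1.1) from

$$\|y^\delta-F(\xi_n)-F'(\xi_n)\eta_n\|=\rho\,\|y^\delta-F(\xi_n)\|,$$

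and stop at the first index $n(\delta)$ with $\|y^\delta-F(\xi_n)\|\le\tau\tilde\delta$.

THEOREM 5.2. *Under the assumptions of Theorem 4.2 the following holds almost surely. Let $s\ge s_0$, let $\mathcal U$ contain a ball of $\mathcal X$ around $\xi^\dagger$, and let $\xi_0$ be sufficiently close to $\xi^\dagger$ in $\mathcal X$. For exact data the iterates converge to $\xi^\dagger$ in $\mathcal X$. For noisy records, as $\delta\to0$,*

$$n(\delta)=O(\log|\log\delta|),\qquad\|\xi_{n(\delta)}-\xi^\dagger\|_{\mathcal X}\to0,\qquad|\xi_{n(\delta)}-\xi^\dagger|_0=O\big(|\log\delta|^{-\sigma\vartheta}\big).$$

*Proof.* Theorems 2.2–2.4 of [8] apply to an operator with a bounded continuous derivative which satisfies (1.2) in a ball around $\xi^\dagger$. For $\xi_0$ close to $\xi^\dagger$ they state the following. The errors $\|\xi_n-\xi^\dagger\|$ decrease up to the stopping index, which is $O(|\log\tilde\delta|)$. The final iterates converge to a solution of $F(\xi)=F(\xi^\dagger)$ as $\tilde\delta\to0$, and so does the whole sequence for exact data.

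The hypotheses hold by Lemma 2.1, (4.2) and Lemma 5.1. By (4.3) the only solution in the ball is $\xi^\dagger$. The rate follows from (4.3) and $\|F(\xi_{n(\delta)})-F(\xi^\dagger)\|\le(\tau+1)\tilde\delta$. □

*Remark.* Any power of the logarithm can be reached by increasing $\kappa$ and $s$. Mandache's counting argument [17] shows that the logarithm itself cannot be avoided.

Indeed, the records are $O(t)$ for real $t$. They extend holomorphically to $\operatorname{Re}t>0$ with the bound $C(1+(\operatorname{Re}t)^{-N/4})$. They can thus be approximated within $\delta$ by polynomials of degree $O(|\log\delta|)$ on $O(|\log\delta|)$ dyadic intervals. Hence they are covered by $\exp(C|\log\delta|^3)$ balls of radius $\delta$ in $L^2(0,T)^m$.

On the other hand, a ball of $\mathcal X$ contains $\exp(c\varepsilon^{-N/s})$ parameters at mutual $|\cdot|_0$-distance at least $\varepsilon$. So two parameters at distance at least $c|\log\delta|^{-3s/N}$ are consistent with the same noisy records.

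**6. Conclusion.** Condition (1.2) needs neither distributed data nor a continuous diffusivity. For almost every recharge satisfying (R), and for suitably placed wells, it holds in the spaces $\mathcal X$ and $\mathcal Y$ of Section 2. The Levenberg–Marquardt scheme then recovers the zone boundaries together with the diffusivity in each zone, from a close initial guess.

The interfaces must be smooth and closed, so the corners and junctions of the example in [3] are not covered. The order $s_0$ produced by the proof is large, and the constants depend on the sample $f$. No numerical efficiency is claimed. It remains open whether the scheme also converges without the continuation step (5.1), with the records fitted directly in $L^2(0,T)$.
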